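\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\dprod}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\tl}{\tilde{\lambda}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Cx}{\mathbb{C}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{Lower bounds on the high-frequency spectrum of $G$-invariant diffusion maps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $G$-invariant diffusion maps of Rosen, Cheng and Shkolnisky are built from one matrix for each irreducible representation of a compact Lie group~$G$. We determine how much slower the eigenvectors at high frequencies can decay than those at low frequencies. For $G=SO(3)$, the spectral gap at every frequency $\ell\geq1$ is at least $c/\log^3(2+\ell)$ times the gap at frequency~$6$, and a similar bound holds for all higher eigenvalues. The constant is independent of the data and the kernel. Among connected groups, finitely many frequencies control all the others exactly when $G$ is semisimple. This extends Varj\'u's spectral gap theorem from independent steps to arbitrary finite reversible chains, at the cost of one logarithm. For $SO(2)$, an embedding with frequencies up to~$L$ that aligns the data unambiguously outlives frequency~$1$ by at most a factor $O(\log L)$. We construct data sets that attain this factor, and on which the truncated invariant embedding is constant.
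\end{abstract}

\section{Introduction}\label{sec:intro}
Many data sets come with a known symmetry. A rotated microscopy image, volume or point cloud is often as plausible a measurement as the original. Rosen, Cheng and Shkolnisky~\cite{RCS}, building on the $G$-invariant graph Laplacian ($G$-GL) of~\cite{GGL}, developed diffusion maps for data $X=\{x_1,\ldots,x_N\}$ whose symmetries form a compact Lie group~$G$. Their random walk moves over all the points $A\cdot x_i$, $A\in G$. Its Laplacian splits into finite blocks $K^{(\ell)}$, one for each irreducible unitary representation (IUR) $U^\ell$ of~$G$. We call $\ell$ the frequency, and write $\tl_{1,\ell}\leq\tl_{2,\ell}\leq\cdots$ for the eigenvalues of~$K^{(\ell)}$.

An eigenvector enters the embedding at time $t$ with weight $(1-\tl_{n,\ell})^t$, so it survives for about $1/\tl_{n,\ell}$ steps. Only finitely many blocks can be computed, and in~\cite{RCS} the cutoff $\ell_{\max}$ is raised until a nearest neighbor statistic stabilizes. How much can be gained by raising it further? A high block could conceivably contain eigenvectors that live far longer than anything in the low blocks. The analysis in~\cite{RCS} uses only that the nontrivial eigenvalues are positive, which leaves this possibility open.

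For $G=SO(3)$ we show that the gain is at most polylogarithmic. There is an absolute constant $c>0$ such that for every data set, every bandwidth, and all $\ell,n\geq1$,
\begin{equation}\label{eq:headline}
	\tl_{n,\ell}\;\geq\;\frac{c}{\log^3(2+\ell)}\,\tl_{k,6},\qquad k=\left\lceil\frac{n}{16(2\ell+1)}\right\rceil .
\end{equation}
The frequencies $1,\ldots,5$, even taken together, cannot replace~$6$. For $SO(2)$, no finite set of frequencies plays this role.

The closest earlier result is that of Varj\'u~\cite{Varju}, who strengthened an estimate of Dolgopyat~\cite{Dolgopyat}. For a walk with \emph{independent} steps on a semisimple group, he bounded the gap at frequency $\ell$ from below by the gap in a fixed finite set of IURs, losing $\log^2|\ell|$. In our setting this is the case $N=1$. Group extensions of a given hyperbolic system~\cite{Dolgopyat}, and horizontal Laplacians on a given principal bundle~\cite{CL}, have also been treated, with constants that depend on the system or the bundle. A separate line of work compares a connection Laplacian with the scalar Laplacian~\cite{HSU,GM,AHRS}. Such comparisons give no lower bound on $\tl_{1,\ell}$, since $\tl_{1,0}=0$. We know of no earlier bound of the form~\eqref{eq:headline} that is uniform over the underlying graph. We assume nothing about its size, degrees or expansion.

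We make three contributions. First, we prove a transfer theorem, which turns a comparison of two representations for independent steps into a comparison for all data sets, losing one logarithm. Second, we combine it with Varj\'u's theorem to prove~\eqref{eq:headline} and its analog for every semisimple group, and we characterize the finite sets of frequencies for which such a bound holds. Third, for $SO(2)$ we compare the equivariant embedding with frequency~$1$ alone, which is the analog of vector diffusion maps~\cite{VDM}. Under a natural condition on the alignment, the largest possible ratio of lifetimes has order exactly $\log\ell_{\max}$. In particular, the logarithm in the transfer theorem cannot be removed.

Several ingredients have precedents. Gaussian rounding with a logarithmic loss is standard for unique games~\cite{CMM}. Square roots of Gaussian mixtures were used in~\cite{ART} to embed flat tori, and measures on $G$ that depend equivariantly on the input appear as weighted frames in~\cite{DLS}. Our use of Gram matrices to count eigenvalues follows~\cite{BRS,AHRS}. Our example combines random generators, as in~\cite{AR}, with tori that have no short dual vectors, as in~\cite{KN}.

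Section~\ref{sec:review} fixes notation, and Section~\ref{sec:transfer} states the transfer theorem. Sections~\ref{sec:semisimple} and~\ref{sec:circle} treat semisimple groups and planar rotations, respectively. Section~\ref{sec:summary} lists what remains open. The proofs are in the appendices.

\section{The $G$-invariant graph Laplacian}\label{sec:review}
Throughout, $G$ is a nontrivial compact connected Lie group, with Haar probability measure~$\eta$ and a bi-invariant Riemannian distance $d_G$. The IUR $U^\ell$ has dimension $d_\ell$, and $U^0$ is trivial. We let $|\ell|$ be the norm of the highest weight, scaled so that
\[
	\|U^\ell(A)-U^\ell(B)\|_{\rm op}\leq|\ell|\,d_G(A,B).
\]
For $SO(2)$ and $SO(3)$, with $d_G$ the rotation angle, this is the usual frequency. Norms of matrices are Hilbert--Schmidt norms unless marked otherwise. For a probability measure $\nu$ on $G$ and a representation~$U$, we put $\hat\nu(U)=\int_G U(A)\,d\nu(A)$.

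Suppose that $G$ acts unitarily on the space containing $X$. The weights of the $G$-GL with bandwidth $\epsilon$ are the measures
\begin{equation}\label{eq:gauss}
	d\mu_{ij}(A)=W_{ij}(A)\,d\eta(A),\qquad W_{ij}(A)=e^{-\norm{x_i-A\cdot x_j}^2/\epsilon}.
\end{equation}
Our lower bounds hold more generally. A \emph{system of weights} is any family of finite nonnegative measures $\mu_{ij}$ on $G$, $1\leq i,j\leq N$, such that $\mu_{ji}$ is the image of $\mu_{ij}$ under inversion and $D_{ii}=\sum_j\mu_{ij}(G)>0$. All our examples have the form~\eqref{eq:gauss}.

For a unitary representation $U$ on a space $V$, and $v=(v_1,\ldots,v_N)\in V^N$, define
\[
	(K^Uv)_i=v_i-\frac{1}{D_{ii}}\sum_{j=1}^N\int_GU(A)v_j\,d\mu_{ij}(A).
\]
This operator is self-adjoint for the norm $\norm{v}_D^2=\sum_iD_{ii}\norm{v_i}^2$, and its quadratic form is
\begin{equation}\label{eq:energy}
	\En_U(v)=\frac12\sum_{i,j=1}^N\int_G\norm{v_i-U(A)v_j}^2d\mu_{ij}(A).
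\end{equation}
Its eigenvalues $\tl_{1,U}\leq\tl_{2,U}\leq\cdots$ lie in $[0,2]$. Taking $U=U^\ell$ gives the block $K^{(\ell)}$ of~\cite{RCS}, up to a complex conjugation that does not affect the spectrum. We denote its orthonormal eigenvectors by $v_{n,\ell}$. For a finite set $S$ of IURs, $\tl_{k,S}$ refers to $U=\bigoplus_{s\in S}U^s$.

Given a threshold $0<\tau<1$ and a time $t\geq0$, the truncated equivariant embedding is
\begin{equation}\label{eq:Phi}
	\Phi_{\tau,t}(i,A)=\left(\sqrt{d_\ell}\,(1-\tl_{n,\ell})^t\,U^\ell(A)v_{n,\ell}(i)\right)_{0<\tl_{n,\ell}<\tau}.
\end{equation}
For $t>0$, the threshold $\delta$ of~\cite{RCS} corresponds to $\tau=1-\delta^{1/t}$. The coordinates of the truncated invariant embedding are constant multiples of the inner products $\dprod{v_{n,\ell}(i)}{v_{n',\ell}(i)}$ between retained eigenvectors of the same block. We write $n_\ell(\tau)$ for the number of eigenvalues of $K^{(\ell)}$ below~$\tau$.

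\section{From independent steps to arbitrary data sets}\label{sec:transfer}
Fix finite-dimensional unitary representations $U$ and $\rho$, of dimensions $d$ and $r$, and a number $0<\kappa\leq1$. Assume that $\|U(A)-U(B)\|_{\rm op}\leq L\,d_G(A,B)$ for some $L\geq1$. We think of $U$ as a high frequency and of $\rho$ as a low one.

\begin{definition}\label{def:admissible}
	A unit vector $v\in\Cx^d$ is \emph{admissible} if every probability measure $\nu$ on $G$ with $\norm{\hat\nu(U)^*v}^2\geq1-\kappa$ satisfies $\norm{\hat\nu(\rho)}_{\rm op}\geq1/2$. The same definition applies to $d\times n$ matrices of norm one, on which $U$ acts from the left.
\end{definition}

This condition involves only the group. We use it to convert high-frequency vectors into low-frequency vectors without losing their norm. The idea is to observe a randomly rotated copy of $v$ in Gaussian noise, and to average $\rho$ over the posterior distribution of the rotation.

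\begin{proposition}\label{prop:map}
	There is a constant $C_G$, depending only on $G$, with the following property. Put
	\begin{equation}\label{eq:Lambda}
		\Lambda=C_G\,\kappa^{-1}\log(2L/\kappa)\geq1 .
	\end{equation}
	For every $n$, there are a Hilbert space $H$ and a map $f$ from the unit sphere of $\Cx^{d\times n}$ to $\Cx^r\otimes H$ such that:
	\begin{enumerate}
		\item $f(U(A)v)=(\rho(A)\otimes I)f(v)$ for all $A\in G$.
		\item $\norm{f(v)-f(v')}^2\leq r\Lambda\norm{v-v'}^2$.
		\item For $u\in\Cx^r$, the contraction $u^*f(v)\in H$ has norm at most $\norm{u}$. In particular, $\norm{f(v)}^2\leq r$.
		\item $\norm{f(v)}^2\geq1/8$ whenever $v$ is admissible.
	\end{enumerate}
\end{proposition}
\begin{proof}
	See Appendix~\ref{app:map}.
\end{proof}

Applying $f$ at every data point gives test vectors for $K^\rho$. To obtain many independent ones, we tensor $f$ with the square root of the Gram matrix that defines the invariant embedding of~\cite{RCS}.

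\begin{theorem}\label{thm:transfer}
	Fix a system of weights, and let $\psi_1,\ldots,\psi_n\in(\Cx^d)^N$ be orthonormal for $\norm{\cdot}_D$. Let $Y_i$ be the $d\times n$ matrix with columns $\psi_1(i),\ldots,\psi_n(i)$. If $Y_i/\norm{Y_i}$ is admissible whenever $Y_i\neq0$, then
	\[
		\tl_{k,\rho}\leq144\,r\Lambda\cdot\frac1n\sum_{j=1}^n\En_U(\psi_j),\qquad k=\left\lceil\frac{n}{16d}\right\rceil .
	\]
\end{theorem}
\begin{proof}
	See Appendix~\ref{app:transfer}.
\end{proof}

\section{Semisimple groups}\label{sec:semisimple}
For a probability measure $\nu$ on $G$, let
\[
	\operatorname{gap}_R(\nu)=1-\max_{0<|\ell|\leq R}\|\hat\nu(U^\ell)\|_{\rm op}.
\]
We use the following result, in which we have replaced Varj\'u's group-dependent exponent by its upper bound~$2$.

\begin{theorem}[{\cite[Theorem 6]{Varju}}]\label{thm:varju}
	Let $G$ be semisimple. There are $c>0$ and $R_0\geq3$ such that for every probability measure $\nu$ on $G$ and every $R\geq R_0$,
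	\[
		\operatorname{gap}_R(\nu)\geq c\,\operatorname{gap}_{R_0}(\nu)/\log^2R .
	\]
\end{theorem}

\begin{definition}
	A finite nonempty set $S$ of nontrivial IURs is \emph{controlling} if every proper closed subgroup of $G$ fixes a nonzero vector of some $U^s$, $s\in S$.
\end{definition}

We can now state our main result.

\begin{theorem}\label{thm:main}
	Let $G$ be semisimple and let $S$ be controlling. There is a constant $C=C(G,S)$ such that for every system of weights, every nontrivial IUR $U^\ell$, and every $1\leq n\leq Nd_\ell$,
	\[
		\tl_{n,\ell}\geq\frac{\tl_{k,S}}{C\log^3(2+|\ell|)},\qquad k=\left\lceil\frac{n}{16d_\ell}\right\rceil .
	\]
\end{theorem}
\begin{proof}
	See Appendix~\ref{app:main}.
\end{proof}

Both hypotheses are necessary, even if the logarithm is replaced by an arbitrary function of~$\ell$.

\begin{proposition}\label{prop:converse}
	\leavevmode
	\begin{enumerate}
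		\item The group $G$ has a controlling set if and only if it is semisimple.
		\item If a finite nonempty set $S$ of nontrivial IURs is not controlling, then there are a nontrivial IUR $U^\ell$ and a data set with weights~\eqref{eq:gauss} for which $\tl_{1,\ell}\to0$ and $\tl_{1,S}\to1$ as $\epsilon\to0$.
		\item For $SO(3)$, the set $\{6\}$ is controlling and $\{1,\ldots,5\}$ is not.
	\end{enumerate}
\end{proposition}
\begin{proof}
	See Appendix~\ref{app:converse}.
\end{proof}

Theorem~\ref{thm:main} and the third assertion give~\eqref{eq:headline}. They also bound the size of every block of the embedding~\eqref{eq:Phi}, and locate the spectral gap of the whole walk.

\begin{corollary}\label{cor:so3}
	Let $G=SO(3)$. There are absolute constants $c,C>0$ such that:
	\begin{enumerate}
		\item For every system of weights, $\ell\geq1$ and $\tau>0$,
		\begin{equation}\label{eq:count}
			n_\ell(\tau)\leq16(2\ell+1)\,n_6\!\left(C\tau\log^3(2+\ell)\right).
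		\end{equation}
		\item Suppose that $N\geq2$, that the weights are given by~\eqref{eq:gauss}, and that each $\log W_{ij}$ is $\Omega$-Lipschitz on $G$, with $\Omega\geq1$. Then the spectral gap $\gamma$ of the walk on $\{1,\ldots,N\}\times G$ satisfies
		\[
			\min\left\{\tl_{2,0},\frac{c\,\tl_{1,6}}{\log^3(2+\Omega)}\right\}\leq\gamma\leq\min\left\{\tl_{2,0},\tl_{1,6}\right\}.
		\]
	\end{enumerate}
\end{corollary}
\begin{proof}
	See Appendix~\ref{app:so3}.
\end{proof}

For data of norm at most one that are band-limited to degree $b$, one can take $\Omega=\max\{1,2b/\epsilon\}$. Thus two matrices, of sizes $N$ and $13N$, determine the relaxation time of the walk up to a polylogarithmic factor.

\begin{remark}
	The factor $2\ell+1$ in~\eqref{eq:count} has the right order. For a single data point with trivial stabilizer, all $2\ell+1$ eigenvalues of $K^{(\ell)}$ tend to zero as $\epsilon\to0$, while $K^{(6)}$ has only $13$ eigenvalues.
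\end{remark}

\section{Planar rotations}\label{sec:circle}
Let $G=SO(2)$, identified with the unit circle, so that $U^\ell(e^{i\beta})=e^{i\ell\beta}$. By Proposition~\ref{prop:converse}, a high frequency can outlive any finite set of frequencies by an arbitrary factor. The examples behind this have a rotational symmetry, and so cannot be aligned uniquely. Since alignment is the purpose of the equivariant embedding in~\cite{RCS}, we now exclude such ambiguities.

\begin{definition}
	For $0<a\leq1$, an equivariant embedding $\Phi$ is \emph{$a$-unambiguous} if it is not identically zero and, for all $i$ and $\beta$,
	\[
		\|\Phi(i,e^{i\beta})-\Phi(i,1)\|\geq a\,|e^{i\beta}-1|\,\norm{\Phi(i,1)} .
	\]
\end{definition}

\begin{theorem}\label{thm:circleUpper}
	Let $L\geq1$, and let $\Phi$ consist of the coordinates of $\Phi_{\tau,t}$ with $|\ell|\leq L$. If $\Phi$ is $a$-unambiguous, then
	\[
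		\tl_{1,1}\leq C\,a^{-2}\log(2L/a)\,\tau,
	\]
	where $C$ is an absolute constant.
\end{theorem}
\begin{proof}
	See Appendix~\ref{app:circleUpper}.
\end{proof}

The next theorem shows that the factor $\log L$ is attained. In the same example, the invariant embedding discards everything that the equivariant embedding sees.

\begin{theorem}\label{thm:example}
	Let $L$ be a sufficiently large integer, $t\geq0$, and $m=\lceil64\log L\rceil$. There are a unitary action of $SO(2)$ on $\Cx^m$, a data set $X\subset\Cx^m$ that meets more than one orbit, a bandwidth $\epsilon$, and a threshold $\tau$, such that the following hold with $\tau_*=\tau\log L/400$.
	\begin{enumerate}
		\item The embedding $\Phi_{\tau,t}$ has $2m$ coordinates, all with $|\ell|\leq L$. It is $1/5$-unambiguous and separates the points of $G\cdot X$.
		\item Except for the zero eigenvalue of the constant vector, all eigenvalues of the blocks with $|\ell|\leq\sqrt L$ are at least $\tau_*$.
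		\item For every threshold up to $\tau_*$, the truncated invariant embedding is constant on~$X$.
	\end{enumerate}
\end{theorem}
\begin{proof}
	See Appendix~\ref{app:example}.
\end{proof}

Theorem~\ref{thm:circleUpper} is an application of Theorem~\ref{thm:transfer} with $\kappa=a^2/2$. Hence the example also shows that, for fixed $\kappa$, the dependence on $L$ in~\eqref{eq:Lambda} is optimal.

\section{Summary and future work}\label{sec:summary}
We have bounded what high frequencies can add to the lifetime of $G$-invariant diffusion maps. For a semisimple group, a fixed finite set of blocks controls both the lifetime and the number of eigenvectors in every other nontrivial block. For $SO(2)$ with unambiguous alignment, the gain over frequency~$1$ is at most logarithmic, and this order is attained. These statements concern the spectrum. They do not limit the gains in robustness to noise that multi-frequency methods can provide~\cite{FZ}.

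We do not know whether the exponent $3$ in Theorem~\ref{thm:main} is optimal. Two of the logarithms come from Theorem~\ref{thm:varju}, and any improvement there carries over directly. Varj\'u asks in~\cite{Varju} whether his logarithms can be removed altogether. A positive answer would lower our exponent to~$1$. Conversely, Theorem~\ref{thm:main} with no logarithm would answer his question, by taking $N=1$ and the convolution of $\nu$ with its reflection as the weight.

\appendix
\section{Proofs of results from Section~\ref{sec:transfer}}
\subsection{Proof of Proposition~\ref{prop:map}}\label{app:map}
Regard $V=\Cx^{d\times n}$ as a real Euclidean space. Put $\alpha=\sqrt{\kappa/8}$. The group $G$ has an $(\alpha/L)$-net of size $J\leq(C'L/\alpha)^{\dim G}$, where $C'$ depends only on $G$. Choose $\sigma>0$ by
\begin{equation}\label{eq:sigma}
	\sigma^2=\frac{\kappa}{128\log(2J)} .
\end{equation}
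For a suitable $C_G$ we have $1\leq\sigma^{-2}\leq\Lambda$. Let $\varphi$ be the density of the Gaussian distribution $\mathcal N(0,\sigma^2I)$ on $V$. For $v,z\in V$, define
\[
	p_v(z)=\int_G\varphi(z-U(A)^*v)\,d\eta(A),\qquad q_v(z)=\int_G\rho(A)\,\varphi(z-U(A)^*v)\,d\eta(A),
\]
and let $f(v)=q_v/\sqrt{p_v}$. We view $f(v)$ as an element of $L^2(V;\Cx^{r\times r})=\Cx^r\otimes H$, where $H=L^2(V;\Cx^r)$.

These functions have a probabilistic meaning. Let $A$ have distribution $\eta$, let $\xi$ be an independent standard Gaussian vector in $V$, and put
\[
	y=U(A)^*v,\qquad Z=y+\sigma\xi .
\]
Then $Z$ has density $p_v$. If $\nu_z$ is the conditional distribution of $A$ given $Z=z$, then
\begin{equation}\label{eq:posterior}
	f(v)(z)=\sqrt{p_v(z)}\;\hat\nu_z(\rho).
\end{equation}

\emph{Assertions 1 and 3.} The substitution $A=BA'$ gives $p_{U(B)v}=p_v$ and $q_{U(B)v}=\rho(B)q_v$, which proves the first assertion. The third follows from~\eqref{eq:posterior}, since $\|\hat\nu_z(\rho)\|_{\rm op}\leq1$ and $p_v$ integrates to one.

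\emph{Assertion 2.} For fixed $z$, the matrix $f(v)(z)$ is a smooth function of $v\in V$. Fix a direction $h\in V$, and put
\[
	T=\sigma^{-2}\dprod{Z-U(A)^*v}{U(A)^*h}=\sigma^{-1}\dprod{\xi}{U(A)^*h},
\]
so that $\Ex T^2=\norm{h}^2/\sigma^2$. Differentiating under the integral gives
\[
	\partial_hp_v(z)=p_v(z)\,\Ex[T\mid Z=z],\qquad\partial_hq_v(z)=p_v(z)\,\Ex[\rho(A)T\mid Z=z].
\]
Therefore,
\[
	\partial_hf(v)(z)=\sqrt{p_v(z)}\;\Ex\left[\left(\rho(A)-\tfrac12\hat\nu_z(\rho)\right)T\;\middle|\;Z=z\right].
\]
The conditional expectation of $\|\rho(A)-\frac12\hat\nu_z(\rho)\|^2$ equals $r-\frac34\|\hat\nu_z(\rho)\|^2\leq r$. By the Cauchy--Schwarz inequality, $\norm{\partial_hf(v)}^2\leq r\,\Ex T^2\leq r\Lambda\norm{h}^2$. Integrating along the segment from $v$ to $v'$ and using Minkowski's inequality proves the assertion.

\emph{Assertion 4.} Let $\norm{v}=1$. We first show that $y$ can be estimated accurately from $Z$. The orbit of $v$ has an $\alpha$-net $\mathcal Y$ with at most $J$ points. Let $y_0$ and $\hat y$ be the points of $\mathcal Y$ nearest to $y$ and to $Z$, respectively, with ties broken in a fixed order. Put $e=\norm{y-\hat y}$ and
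\[
	\zeta=\max_{y'\in\mathcal Y\setminus\{y_0\}}\frac{|\dprod{\xi}{y'-y_0}|}{\norm{y'-y_0}},
\]
with $\zeta=0$ if the set is empty. Expanding $\norm{Z-\hat y}^2\leq\norm{Z-y_0}^2$ gives
\[
	e^2\leq\alpha^2+2\sigma\dprod{\xi}{\hat y-y_0}\leq\alpha^2+2\sigma\zeta(e+\alpha),
\]
and so $e\leq\alpha+2\sigma\zeta$. Given $A$, the variable $\zeta$ is the largest absolute value of at most $J$ standard Gaussians. Hence $\Ex e^{\zeta^2/4}\leq\sqrt2J$, where $e$ in this expression is the base of the logarithm, and Jensen's inequality gives $\Ex\zeta^2\leq4\log(2J)$. By~\eqref{eq:sigma},
\[
	\Ex\norm{y-\hat y}^2\leq2\alpha^2+32\sigma^2\log(2J)=\kappa/2 .
\]

The conditional mean $\Ex[y\mid Z]=\hat\nu_Z(U)^*v$ has no larger mean squared error than $\hat y$. Since $\norm{y}=1$, this says that
\[
	\Ex\left[1-\norm{\hat\nu_Z(U)^*v}^2\right]\leq\kappa/2 .
\]
By Markov's inequality, $\norm{\hat\nu_Z(U)^*v}^2\geq1-\kappa$ with probability at least $1/2$. If $v$ is admissible, then $\norm{\hat\nu_Z(\rho)}\geq1/2$ on this event. By~\eqref{eq:posterior}, $\norm{f(v)}^2=\Ex\norm{\hat\nu_Z(\rho)}^2\geq1/8$. \qed

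\subsection{Proof of Theorem~\ref{thm:transfer}}\label{app:transfer}
For $Y\in\Cx^{d\times n}$, let $\Gamma(Y)=(Y^*Y)^{1/2}$. This matrix has rank at most $d$ and norm $\norm{Y}$, and it is unchanged when $Y$ is replaced by $U(A)Y$. The Araki--Yamagami inequality~\cite{AY} states that $\norm{\Gamma(Y)-\Gamma(Y')}\leq\sqrt2\norm{Y-Y'}$. With $f$ from Proposition~\ref{prop:map}, define
\[
	F(Y)=f\left(Y/\norm{Y}\right)\otimes\Gamma(Y),\qquad F(0)=0 .
\]
Then $F(U(A)Y)=\rho(A)F(Y)$, where $\rho$ acts on the factor $\Cx^r$.

If $\norm{Y}\geq\norm{Y'}>0$, then $\norm{Y'}\cdot\big\|Y/\norm{Y}-Y'/\norm{Y'}\big\|\leq\norm{Y-Y'}$. Changing one tensor factor at a time, we get
\[
	\norm{F(Y)-F(Y')}\leq\left(\sqrt{2r}+\sqrt{r\Lambda}\right)\norm{Y-Y'}\leq3\sqrt{r\Lambda}\norm{Y-Y'}.
\]
This also holds for $Y'=0$. Write $\mathbf F=(F(Y_1),\ldots,F(Y_N))$. By equivariance and~\eqref{eq:energy},
\begin{equation}\label{eq:energyF}
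	\En_\rho(\mathbf F)\leq9r\Lambda\sum_{j=1}^n\En_U(\psi_j).
\end{equation}
Put $\Gamma_i=\Gamma(Y_i)$. Orthonormality of the $\psi_j$ means that $\sum_iD_{ii}\Gamma_i^2=I_n$. Together with admissibility, this gives
\begin{equation}\label{eq:massF}
	\norm{\mathbf F}_D^2\geq\frac18\sum_iD_{ii}\norm{\Gamma_i}^2=\frac n8 .
\end{equation}

Next, we show that no single eigenvector of $K^\rho$ carries much of $\mathbf F$. For any $n\times n$ matrix~$Q$, the product $\Gamma_iQ$ has rank at most $d$, so
\[
	\sum_iD_{ii}\,|\operatorname{trace}(\Gamma_iQ)|^2\leq d\sum_iD_{ii}\norm{\Gamma_iQ}^2=d\norm{Q}^2 .
\]
By duality, $\|\sum_iD_{ii}c_i\Gamma_i\|^2\leq d\sum_iD_{ii}|c_i|^2$ for all scalars $c_i$. Expanding in an orthonormal basis of $H$, we obtain
\begin{equation}\label{eq:bessel}
	\Big\|\sum_iD_{ii}\,h_i\otimes\Gamma_i\Big\|^2\leq d\sum_iD_{ii}\norm{h_i}^2,\qquad h_1,\ldots,h_N\in H .
\end{equation}

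Let $u_1,u_2,\ldots$ be an orthonormal eigenbasis of $K^\rho$, in increasing order of eigenvalues. Write $\mathbf F=\sum_ju_j\otimes g_j$, where $g_j=\sum_iD_{ii}\,u_j(i)^*F(Y_i)$. Apply~\eqref{eq:bessel} with $h_i=u_j(i)^*f(Y_i/\norm{Y_i})$, taking $h_i=0$ when $Y_i=0$. By the third assertion of Proposition~\ref{prop:map}, we get $\norm{g_j}^2\leq d$. The index $k$ is at most $N$ because $n\leq Nd$, and it satisfies $d(k-1)<n/16$. Thus, by~\eqref{eq:massF},
\[
	\En_\rho(\mathbf F)=\sum_j\tl_{j,\rho}\norm{g_j}^2\geq\tl_{k,\rho}\left(\frac n8-d(k-1)\right)\geq\frac{n}{16}\,\tl_{k,\rho}.
\]
Combining this with~\eqref{eq:energyF} proves the theorem. \qed

\section{Proofs of results from Section~\ref{sec:semisimple}}
\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
Let $\rho=\bigoplus_{s\in S}U^s$, and let $\mathcal K$ be the set of probability measures on $G$ with $\|\hat\nu(\rho)\|_{\rm op}\leq1/2$.

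\begin{lemma}\label{lem:gap}
	There is $0<c_1\leq1/2$ such that $\|\hat\nu(U^\ell)\|_{\rm op}\leq1-c_1/\log^2(2+|\ell|)$ for all $\nu\in\mathcal K$ and all nontrivial IURs $U^\ell$.
\end{lemma}
\begin{proof}
	Suppose that $\nu\in\mathcal K$ and $\|\hat\nu(U^\ell)v\|=1$ for a unit vector $v$. An average of unit vectors has norm one only if they coincide, so $U^\ell(A)v$ is constant on the support of $\nu$. The support therefore lies in a coset $A_0G_v$ of the stabilizer $G_v$ of $v$. This is a proper closed subgroup, because $U^\ell$ is irreducible and nontrivial. As $S$ is controlling, $G_v$ fixes a unit vector $u$ of $\rho$. Then $\hat\nu(\rho)u=\rho(A_0)u$ has norm one, a contradiction.

	Hence $\operatorname{gap}_{R_0}(\nu)>0$ on $\mathcal K$. This function involves finitely many IURs, so it is weakly continuous, and $\mathcal K$ is weakly compact. It is therefore bounded below on $\mathcal K$ by a positive constant. Now apply Theorem~\ref{thm:varju} with $R=\max\{R_0,|\ell|\}$.
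\end{proof}

Take $U=U^\ell$, $L=\max\{1,|\ell|\}$ and $\kappa=c_1/(2\log^2(2+|\ell|))\leq1$. If $v\in\Cx^{d_\ell\times n}$ has norm one and $\norm{\hat\nu(U)^*v}^2\geq1-\kappa$, then $\|\hat\nu(U^\ell)\|_{\rm op}\geq1-\kappa$. By Lemma~\ref{lem:gap}, $\nu\notin\mathcal K$. Thus every such $v$ is admissible. By~\eqref{eq:Lambda}, $\Lambda$ is at most a constant times $\log^3(2+|\ell|)$. Apply Theorem~\ref{thm:transfer} to the first $n$ eigenvectors of $K^{(\ell)}$, each of which has energy at most $\tl_{n,\ell}$. \qed

\subsection{Proof of Proposition~\ref{prop:converse}}\label{app:converse}
Let $G'$ be a proper closed subgroup, with Haar measure $\eta'$. For every representation $U$, the matrix $\hat\eta'(U)$ is the orthogonal projection onto the vectors fixed by $G'$. By the Peter--Weyl theorem for $L^2(G/G')$, this projection is nonzero for some nontrivial IUR $U^\ell$.

\emph{Assertion 1.} Let $G$ be semisimple. By the preceding paragraph, $\operatorname{gap}_R(\eta')=0$ for large $R$. Theorem~\ref{thm:varju} gives $\operatorname{gap}_{R_0}(\eta')=0$. Hence $\{\ell:0<|\ell|\leq R_0\}$ is controlling.

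If $G$ is not semisimple, it has a continuous homomorphism $\chi$ onto the unit circle. For $p\geq1$, the kernel of $\chi^p$ is a proper closed normal subgroup. An IUR in which it fixes a nonzero vector is trivial on it, and so equals $\chi^{pj}$ for some integer $j$. When $p$ is large, a given finite set of nontrivial IURs contains none of these.

\emph{Assertion 2.} Choose $G'$ that fixes no nonzero vector of any $U^s$, $s\in S$, and choose $\ell$ as in the first paragraph. Every closed subgroup is the stabilizer of a vector $x$ in some finite-dimensional unitary representation~\cite[Chapter III]{BtD}. Take $X=\{x\}$. Then $K^U=I-\hat\nu_\epsilon(U)$, where $\nu_\epsilon$ is the probability measure proportional to $e^{-\norm{x-A\cdot x}^2/\epsilon}d\eta(A)$. As $\epsilon\to0$, every weak limit of $\nu_\epsilon$ is supported on $G'$ and invariant under right translation by $G'$, so it equals $\eta'$. Thus $\tl_{1,\ell}\to0$ and $\tl_{1,S}\to1$.

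\emph{Assertion 3.} Every proper closed subgroup of $SO(3)$ lies in a conjugate of $O(2)$, of the octahedral group, or of the icosahedral group. The group $O(2)$ fixes the zonal harmonic of degree~$6$. The dimensions of the invariant harmonics of the other two groups have the classical generating functions~\cite{Meyer}
\[
	\frac{1+z^9}{(1-z^4)(1-z^6)}\qquad\text{and}\qquad\frac{1+z^{15}}{(1-z^6)(1-z^{10})},
\]
respectively. Both contain $z^6$, and the second contains none of $z,\ldots,z^5$. \qed

\subsection{Proof of Corollary~\ref{cor:so3}}\label{app:so3}
For the first assertion, apply~\eqref{eq:headline} with $n=n_\ell(\tau)$, if this number is positive.

For the second, the block decomposition gives $\gamma=\min\{\tl_{2,0},\inf_{\ell\geq1}\tl_{1,\ell}\}$, and the upper bound follows. For $1\leq\ell<\pi\Omega$ we use~\eqref{eq:headline}. Since $\tl_{1,6}\leq2$, it remains to show that $\tl_{1,\ell}\geq1/8$ for $\ell\geq\pi\Omega$.

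Let $B$ be a rotation by the angle $1/\Omega$ about a uniformly random axis. By Schur's lemma, $\Ex U^\ell(B)=\omega I$, where
\[
	|\omega|=\frac{|\sin((2\ell+1)/(2\Omega))|}{(2\ell+1)\sin(1/(2\Omega))}\leq\frac{\pi\Omega}{2\ell+1}\leq\frac12 .
\]
Replace $A$ by $AB$ in~\eqref{eq:energy}, use $W_{ij}(AB)\geq e^{-1}W_{ij}(A)$, and average over $B$. The mean squared distance of a random vector from a fixed vector is at least its variance, so
\[
	\Ex\norm{v_i-U^\ell(A)U^\ell(B)v_j}^2\geq(1-\omega^2)\norm{v_j}^2\geq\tfrac34\norm{v_j}^2 .
\]
It follows that $\En_{U^\ell}(v)\geq\frac{3}{8e}\norm{v}_D^2\geq\frac18\norm{v}_D^2$. \qed

\section{Proofs of results from Section~\ref{sec:circle}}
\subsection{Proof of Theorem~\ref{thm:circleUpper}}\label{app:circleUpper}
Let $U$ be the diagonal representation with $\Phi(i,A)=U(A)\Phi(i,1)$, and let $\psi$ be the vector $(\Phi(i,1))_{i=1}^N$, scaled so that $\norm{\psi}_D=1$. Its energy is a weighted average of retained eigenvalues, so $\En_U(\psi)\leq\tau$. Take $\rho=U^1$ and $\kappa=a^2/2$.

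Let $v=\psi(i)/\norm{\psi(i)}$, where $\psi(i)\neq0$. For any probability measure $\nu$ on the circle,
\begin{align*}
	2\left(1-\norm{\hat\nu(U)^*v}^2\right)&=\iint\norm{U(A)^*v-U(B)^*v}^2d\nu(A)\,d\nu(B)\\
	&\geq a^2\iint|A-B|^2\,d\nu(A)\,d\nu(B)=2a^2\left(1-|\hat\nu(\rho)|^2\right).
\end{align*}
If $\norm{\hat\nu(U)^*v}^2\geq1-\kappa$, this gives $|\hat\nu(\rho)|^2\geq1/2$. Hence $v$ is admissible, and Theorem~\ref{thm:transfer} with $n=1$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:example}}\label{app:example}
Put $R=(\log L)/50$, and assume that $R\geq8$. We begin by choosing the frequencies of the action.

\begin{lemma}\label{lem:weights}
	For large $L$, there is $w\in\{1,\ldots,L\}^m$ such that:
	\begin{enumerate}
		\item $\frac1m\sum_j|1-e^{iw_j\beta}|^2\geq\frac1{16}|1-e^{i\beta}|^2$ for all real $\beta$.
		\item $|h\cdot w|>\sqrt L$ for all $h\in\mathbb Z^m$ with $0<\norm{h}^2\leq R$.
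	\end{enumerate}
\end{lemma}
\begin{proof}
	Choose the $w_j$ independently and uniformly. By symmetry, it suffices to consider $0\leq\beta\leq\pi$. For $\beta\leq\pi/L$, every term in the first assertion is at least $|1-e^{i\beta}|^2$. For $\pi/L\leq\beta\leq\pi$,
	\[
		\Ex\cos(w_j\beta)=\frac{\sin((L+\frac12)\beta)}{2L\sin(\beta/2)}-\frac1{2L}\leq\frac{\pi}{2L\beta}\leq\frac12 .
	\]
	By Hoeffding's inequality, the average $\frac1m\sum_j\cos(w_j\beta)$ exceeds $3/4$ with probability at most $e^{-m/32}\leq L^{-2}$. This average is $L$-Lipschitz in $\beta$, and $[\pi/L,\pi]$ has a $1/(8L)$-net with at most $14L$ points. With probability at least $1-14/L$, the average is therefore at most $7/8$ on the whole interval. The left side of the first assertion is then at least $1/4$, which suffices.

	For fixed $h\neq0$, the integer $h\cdot w$ takes any given value with probability at most $1/L$. The number of $h\in\mathbb Z^m$ with $\norm{h}^2\leq R$ is at most
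	\[
		e^{8R}\Big(\sum_{j\in\mathbb Z}e^{-8j^2}\Big)^m\leq e^{8R}\left(1+3e^{-8}\right)^m\leq L^{1/4}.
	\]
	So the second assertion fails with probability at most $3L^{-1/4}$.
\end{proof}

Let $e^{i\beta}$ act on $\Cx^m$ by $\operatorname{diag}(e^{iw_1\beta},\ldots,e^{iw_m\beta})$. Put $x(\theta)=(e^{i\theta_1},\ldots,e^{i\theta_m})$, and let $X$ consist of the points $x(\theta)$ with $\theta\in(2\pi/M)\{0,\ldots,M-1\}^m$, where $M$ is odd. An orbit is a closed curve in an $m$-dimensional torus, so $X$ meets more than one orbit when $M$ is large.

\emph{The spectrum.} The weights~\eqref{eq:gauss} factor over the coordinates. Up to a common constant, the weight of $e^{i\beta}$ between $x(\theta)$ and $x(\theta')$ is
\[
	\sum_{k\in\mathbb Z^m}b(k)\,e^{ik\cdot(\theta-\theta'-\beta w)},\qquad b(k)=\prod_{j=1}^m\frac{I_{k_j}(2/\epsilon)}{I_0(2/\epsilon)},
\]
where $I_k$ is the modified Bessel function. Thus all degrees are equal. The characters $\theta\mapsto e^{ih\cdot\theta}$, for $h\in\mathbb Z^m$ with $\norm{h}_\infty<M/2$, form an eigenbasis of every block $K^{(\ell)}$. Their eigenvalues $\tl(h,\ell)$ are given by
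\[
	1-\tl(h,\ell)=\frac{\sum_{k\equiv h\;(\mathrm{mod}\;M),\;k\cdot w=\ell}\;b(k)}{\sum_{k\equiv0\;(\mathrm{mod}\;M),\;k\cdot w=0}\;b(k)} .
\]
We have $0<b(k)\leq b(0)=1$ and $\sum_kb(k)<\infty$. Hence, uniformly in $h$ and $\ell$,
\[
	\left|1-\tl(h,\ell)-b(h)\mathbf 1_{\{h\cdot w=\ell\}}\right|\leq\sum_{\norm{k}_\infty>M/2}b(k)\xrightarrow[M\to\infty]{}0 .
\]

For fixed $h$, the large-argument expansion of $I_k$ gives $1-b(h)=\frac\epsilon4(\norm{h}^2+o(1))$ as $\epsilon\to0$. Moreover, $b(h)$ decreases in each $|h_j|$. If $\norm{h}^2>R$, clipping the coordinates of $h$ to $[-\lceil R\rceil,\lceil R\rceil]$ can only increase $b(h)$, and produces one of finitely many vectors of squared norm at least $R$. Choosing first $\epsilon$ small and then $M$ large, we can therefore arrange that
\begin{equation}\label{eq:spectrum}
	\begin{aligned}
		\left|\tfrac4\epsilon\tl(h,\ell)-\norm{h}^2\right|&\leq\tfrac14&&\text{if $h\cdot w=\ell$ and $\norm{h}^2\leq R$,}\\
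		\tfrac4\epsilon\tl(h,\ell)&\geq R-\tfrac14&&\text{otherwise.}
	\end{aligned}
\end{equation}
Set $\tau=3\epsilon/8$. Then $4\tau/\epsilon=3/2$ and $4\tau_*/\epsilon=3R/16$. We take $\epsilon$ small enough that $\tau_*<1$.

\emph{Assertion 1.} By~\eqref{eq:spectrum}, the nonconstant eigenvectors retained at threshold $\tau$ are exactly $e^{\pm i\theta_j}$, at the frequencies $\pm w_j$. Their eigenvalues have a common limit in $(0,1)$ as $M\to\infty$. For large $M$, the ratio of any two of their coefficients in~\eqref{eq:Phi} is thus at least $4/5$. By the first assertion of Lemma~\ref{lem:weights}, the embedding is $a$-unambiguous with $a=\frac45\cdot\frac14=\frac15$. Its coordinates at the point $x(\theta+\beta w)$ are fixed nonzero multiples of $e^{\pm i(\theta_j+\beta w_j)}$, so they determine that point.

\emph{Assertion 2.} Let $|\ell|\leq\sqrt L$ and $(h,\ell)\neq(0,0)$. By the second assertion of Lemma~\ref{lem:weights}, the second line of~\eqref{eq:spectrum} applies. Since $R-1/4\geq3R/16$, we get $\tl(h,\ell)\geq\tau_*$.

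\emph{Assertion 3.} If $\tl(h,\ell)<\tau_*$, then~\eqref{eq:spectrum} gives $h\cdot w=\ell$ and $\norm{h}^2\leq3R/16+1/4\leq R/4$. Two distinct such vectors $h,h'$ satisfy $0<\norm{h-h'}^2\leq R$, so $h\cdot w\neq h'\cdot w$ by Lemma~\ref{lem:weights}. Each block therefore retains at most one eigenvector, and that eigenvector is a multiple of a character. Every coordinate of the truncated invariant embedding is then a fixed multiple of $|e^{ih\cdot\theta}|^2=1$. \qed

\end{document}
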